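\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\algbox}[1]{\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\medskip}

\begin{document}

\title{Pointwise Rates between $k^{-1/2}$ and $k^{-1}$ for the Inexact Partial Inverse Method:
A Characterization for Convex Functions, with Applications to Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
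\maketitle

\begin{abstract}
When a primal-dual solution exists, Spingarn's partial inverse method with relative error tolerance $\sigma<1$ finds a residual of size $\OO(k^{-1/2})$ within $k$ iterations. We determine which closed convex functions $F$ on a Hilbert space give it a faster rate, up to $\OO(1/k)$. Fix $\sigma\in\,]0,1[$ and $d>0$, and take the worst case over affine constraints, linear terms, admissible errors and starting points within distance $d$ of the primal-dual solution set. For $p\geq4$, the best of the first $k$ residuals is $\OO(k^{-p/(2p-4)})$ if and only if, for some $K$,
\[
 \min\{\norm{x-x'},\norm{u-u'},d\}^p\leq K\inner{x-x'}{u-u'}
 \quad\text{whenever } u\in\partial F(x),\ u'\in\partial F(x').
\]
The case $p=4$ characterizes the rate $\OO(1/k)$. Sufficiency also holds for exact iterations and for Douglas--Rachford splitting. Thus, given a primal-dual solution, the last Douglas--Rachford residual is $\OO(1/k)$ for every stepsize if one of the two functions is strongly convex, has a H\"older gradient of exponent at least $1/3$, or is the indicator of a ball. We also obtain faster bounds for a parallel forward-backward method when its nonsmooth terms satisfy the condition with $p=4$.
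\end{abstract}

\section{Introduction}
\label{sec:int}

In~\cite{CM}, Costa Lima and Marques Alves introduced a version of Spingarn's partial inverse method~\cite{Sp} in which resolvents are evaluated up to a relative error. They placed it in the hybrid proximal extragradient (HPE) framework of Solodov and Svaiter~\cite{SS} and deduced two bounds from the results of Monteiro and Svaiter~\cite{MS}. Let $d_0$ be the distance from the starting point to the solution set. The \emph{pointwise} bound says that one of the first $k$ iterates has residual $\OO(d_0/\sqrt k)$. The \emph{ergodic} bound says that the averaged iterates have residual $\OO(d_0/k)$, although they satisfy the inclusion only up to an enlargement of order $d_0^2/k$. Similar bounds are known for the Douglas--Rachford method and for related inexact schemes~\cite{HY,Ma,AG}.

These bounds use only monotonicity. In convex optimization one may hope for more, because the proximal point method applied to a subdifferential has pointwise rate $\OO(1/k)$~\cite{BL}. However, the partial inverse of a subdifferential need not be a subdifferential, and Davis and Yin~\cite{DY1} showed that the exponent $1/2$ is sharp for the Douglas--Rachford method even on two subspaces. In~\cite{DY2} they proved the residual rate $o(1/k)$ for the exact method when one function has an $L$-Lipschitz gradient and the stepsize is below about $1.25/L$, and linear rates under stronger assumptions. One can also reach $\OO(1/k)$, or come within a logarithm of it, by changing the method through anchoring~\cite{Li,Ki,YL} or regularization~\cite{AMS}.

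In this paper we leave the method unchanged and ask which convex functions make it fast. We assume throughout that a primal-dual solution exists. For two points $(x,u)$ and $(x',u')$ in the graph of $\partial F$, the relevant quantity is the \emph{smaller} of the two increments. We prove that if
\[
 \min\{\norm{x-x'},\norm{u-u'},d_0\}^4\leq a^4+b^2\inner{x-x'}{u-u'}
\]
for all such pairs, then, for every tolerance $\sigma<1$, one of the first $k$ residuals is
\[
 \OO\left(\frac{a}{\sqrt k}+\frac{b+d_0}{k}\right).
\]
The choice $a=d_0$, $b=0$ is always allowed and gives the known rate. We then prove a converse for \emph{each individual function} $F$ and each $\sigma\in\,]0,1[$. Any pair of graph points whose increments are both large and have a small inner product produces a slow run for some affine constraint and linear term. Together, the two results characterize the functions having a given worst-case rate $\OO(k^{-e})$, $1/2<e\leq1$. The rate $\OO(1/k)$ does not require smoothness or strong convexity: the norm of the space and the indicator of a ball both have it.

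The upper bound also covers the Douglas--Rachford method, where it gives $\OO(1/k)$ without the stepsize restriction of~\cite{DY2}, and the parallel forward-backward method of~\cite{CM}. For these two methods it holds at the last iterate. We know of no earlier characterization of this kind.

The proof applies the transportation formula of~\cite{BSS}, which underlies the ergodic bounds in~\cite{MS,CM}, on a sliding window of about $\sqrt k$ iterations. Longer time scales are reached through an approximate $3$-cyclic monotonicity of the residual map. Using cycles of fixed length in place of a potential is a classical idea (see~\cite{BH}), and our final iteration over nested intervals is borrowed from elliptic regularity theory~\cite{Gi}.

\medskip\noindent
{\bf Contents.} Section~\ref{sec:bm} recalls the splitting operator and the HPE method. Section~\ref{sec:pi} states the upper bound and its converse, and proves them in Subsections~\ref{sub:up} and~\ref{sub:low}. Section~\ref{sec:app} treats Douglas--Rachford splitting and multi-term composite optimization.

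\section{Background and Notation}
\label{sec:bm}

Subsection~\ref{sub:gn} describes the operator that we study. Subsection~\ref{sub:hpe} lists the properties of the HPE method that we use. Standard facts of convex analysis can be found in~\cite{BC}.

\subsection{General Facts and the Splitting Operator}
\label{sub:gn}

Let $\HH$ be a real Hilbert space and let $\Gamma_0(\HH)$ be the set of proper closed convex functions on it. For $\phi\in\Gamma_0(\HH)$ we write $\phi^*$ for the conjugate and $\prox_\phi:=(I+\partial\phi)^{-1}$. Both $\prox_\phi$ and $I-\prox_\phi$ are nonexpansive. For a maximal monotone operator $T$ and $\varepsilon\geq0$, the inclusion $v\in T^\varepsilon(z)$ means that
\[
 \inner{v-v'}{z-z'}\geq-\varepsilon\qquad\forall (z',v')\in\gra T.
\]
We have $\partial_\varepsilon\phi(x)\subset(\partial\phi)^\varepsilon(x)$. We need the following part of the transportation formula.

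\begin{theorem}[{\cite[Theorem 2.3]{BSS}}]
\label{th:tf}
Let $T$ be maximal monotone, let $v_i\in T^{\varepsilon_i}(\tilde z_i)$ for $i=1,\dots,h$, and let $\tilde z$ be the mean of the points $\tilde z_i$. Then $\sum_{i=1}^h\left(\varepsilon_i+\inner{v_i}{\tilde z_i-\tilde z}\right)\geq0$.
\end{theorem}

Given $F,G\in\Gamma_0(\HH)$, define three maps on $\HH$ by
\[
 X\zeta:=\prox_F(\zeta),\qquad U\zeta:=\zeta-X\zeta,\qquad R\zeta:=X\zeta-\prox_G(X\zeta-U\zeta).
\]
The triple $(x,u,v)=(X\zeta,U\zeta,R\zeta)$ satisfies
\begin{equation}
\label{eq:xuv}
 \zeta=x+u,\qquad u\in\partial F(x),\qquad v-u\in\partial G(x-v).
\end{equation}
If $\Delta$ denotes the difference between the values at $\zeta$ and at $\zeta'$, then
\begin{equation}
\label{eq:g}
 g(\zeta,\zeta'):=\inner{\Delta v}{\Delta\zeta}
 =\inner{\Delta x}{\Delta u}+\inner{\Delta x-\Delta v}{\Delta v-\Delta u}+\norm{\Delta v}^2,
\end{equation}
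and all three terms on the right are nonnegative. The \emph{splitting operator} of Eckstein and Bertsekas~\cite{EB} is given by
\begin{equation}
\label{eq:T}
 \gra T:=\{(\zeta-R\zeta,R\zeta):\zeta\in\HH\}.
\end{equation}
It is monotone by~\eqref{eq:g} and maximal because $I+T$ is onto. Its resolvent $I-R$ is the Douglas--Rachford map, and
\[
 T^{-1}(0)=\{x+u:\ u\in\partial F(x),\ -u\in\partial G(x)\}.
\]
\emph{We always assume that this set is nonempty.} If $G$ is the indicator of a closed subspace $V$, then $R\zeta=P_Vu+P_{V^\perp}x$ and $\zeta-R\zeta=P_Vx+P_{V^\perp}u$. In this case $T$ is Spingarn's partial inverse $(\partial F)_V$.

\subsection{On the HPE Method with Unit Stepsize}
\label{sub:hpe}

\algbox{
\begin{algorithm}\label{hpe}{\bf HPE method for the operator (\ref{eq:T})}\end{algorithm}
\begin{itemize}
\item[(0)] Choose $z_0\in\HH$ and $\sigma\in[0,1[$. For $k=1,2,\dots$ perform steps 1 and 2.
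\item[(1)] Find $\tilde z_k,v_k\in\HH$ and $\varepsilon_k\geq0$ with
\[
 v_k\in T^{\varepsilon_k}(\tilde z_k),\qquad
 \norm{v_k+\tilde z_k-z_{k-1}}^2+2\varepsilon_k\leq\sigma^2\norm{\tilde z_k-z_{k-1}}^2.
\]
\item[(2)] Put $z_k=z_{k-1}-v_k$.
\end{itemize}}

\noindent\emph{Remarks.} 1) For $\sigma=0$ we get $z_k=(I-R)z_{k-1}$. This map is nonexpansive, so $\norm{v_k}$ is nonincreasing. 2) A splitting stepsize $\lambda>0$ is obtained by replacing $(F,G)$ with $(\lambda F,\lambda G)$.

\medskip
Let $d_0$ be the distance from $z_0$ to $T^{-1}(0)$, and put
\[
 \tau:=1-\sigma^2,\qquad s_k:=\norm{\tilde z_k-z_{k-1}}.
\]
Step 1 gives
\begin{equation}
\label{eq:s}
 \norm{v_k}\leq2s_k,\qquad\norm{\tilde z_k-z_k}\leq s_k,\qquad2\varepsilon_k\leq s_k^2.
\end{equation}
Expanding squares around $\tilde z_k$ gives the usual HPE inequality~\cite{SS,MS}:
\begin{equation}
\label{eq:basic}
 2\left(\varepsilon_k+\inner{v_k}{\tilde z_k-z}\right)+\tau s_k^2\leq\norm{z_{k-1}-z}^2-\norm{z_k-z}^2
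 \qquad\forall z\in\HH.
\end{equation}
Taking for $z$ the zero of $T$ nearest to $z_0$, we obtain
\begin{equation}
\label{eq:fejer}
 \norm{z_i-z_j}\leq2d_0\quad\forall i,j\geq0,\qquad\qquad\sum_{k\geq1}s_k^2\leq d_0^2/\tau.
\end{equation}
If $d_0=0$, all residuals vanish, so we may assume $d_0>0$.

\section{Pointwise Rates of the Inexact Partial Inverse Method}
\label{sec:pi}

Let $F\in\Gamma_0(\HH)$ and let $V$ be a closed subspace. The optimality system for minimizing $F$ over $V$ is
\begin{equation}
\label{eq:prob}
 x\in V,\qquad u\in V^\perp,\qquad u\in\partial F(x).
\end{equation}
For this problem the method of~\cite[Algorithm 2]{CM} reads as follows.

\algbox{
\begin{algorithm}\label{spin}{\bf Inexact partial inverse method for (\ref{eq:prob})}\end{algorithm}
\begin{itemize}
\item[(0)] Choose $z_0\in\HH$ and $\sigma\in[0,1[$. For $k=1,2,\dots$ perform steps 1 and 2.
\item[(1)] Find $\tilde x_k,u_k\in\HH$ and $\varepsilon_k\geq0$ with
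\[
 u_k\in(\partial F)^{\varepsilon_k}(\tilde x_k),\qquad
 \norm{u_k+\tilde x_k-z_{k-1}}^2+2\varepsilon_k\leq\sigma^2\norm{P_V\tilde x_k+P_{V^\perp}u_k-z_{k-1}}^2.
\]
\item[(2)] Put $v_k=P_Vu_k+P_{V^\perp}\tilde x_k$ and $z_k=z_{k-1}-v_k$.
\end{itemize}}

\noindent\emph{Remarks.} 1) By~\cite[Proposition 3.5]{CM}, this is Algorithm~\ref{hpe} with $G$ the indicator of $V$ and $\tilde z_k=P_V\tilde x_k+P_{V^\perp}u_k$. 2) We have $\norm{v_k}^2=\operatorname{dist}(\tilde x_k,V)^2+\operatorname{dist}(u_k,V^\perp)^2$. Hence the termination criterion of~\cite{CM}, with tolerances $\rho,\epsilon>0$, holds as soon as
\begin{equation}
\label{eq:stop}
 \norm{v_k}\leq\rho,\qquad\varepsilon_k\leq\epsilon.
\end{equation}

Let $a,b\geq0$ and $d>0$. We say that $\phi\in\Gamma_0(\HH)$ \emph{satisfies} $Q(a,b,d)$ if
\begin{equation}
\label{eq:Q}
 \min\{\norm{x-x'},\norm{u-u'},d\}^4\leq a^4+b^2\inner{x-x'}{u-u'}
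 \qquad\forall(x,u),(x',u')\in\gra\partial\phi.
\end{equation}
This property is unchanged by conjugation, translation and addition of an affine function. Every $\phi$ satisfies $Q(d,0,d)$. We also use a version for the pair $(F,G)$:
\begin{equation}
\label{eq:J}
 \min\{\norm{X\zeta-X\zeta'},\norm{U\zeta-U\zeta'},d\}^4\leq a^4+b^2g(\zeta,\zeta')
 \qquad\forall\zeta,\zeta'\in\HH.
\end{equation}
Our first main result is proved in Subsection~\ref{sub:up}.

\begin{theorem}
\label{th:up}
For each $\sigma\in[0,1[$ there is a constant $C_\sigma$, depending only on $\sigma$, with the following property. Consider a run of Algorithm~\ref{hpe} (in particular, of Algorithm~\ref{spin}) and let $d\geq d_0$. Assume that $F$ satisfies $Q(a,b,d)$, or that $G$ does, or that~\eqref{eq:J} holds. Then for every $k\geq1$ there is $j\in\{1,\dots,k\}$ with
\begin{equation}
\label{eq:up}
 \norm{v_j}+\sqrt{\varepsilon_j}\leq C_\sigma\left(\frac a{\sqrt k}+\frac{b+d}k\right).
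\end{equation}
If $\sigma=0$, one can take $j=k$.
\end{theorem}

Solving~\eqref{eq:up} for $k$ gives the next statement.

\begin{theorem}[Iteration-complexity]
\label{th:ic}
If $F$ satisfies $Q(a,b,d_0)$, then Algorithm~\ref{spin} meets~\eqref{eq:stop} within
\[
 \OO\left(\max\left\{1,\ \frac{b+d_0}\rho,\ \frac{b+d_0}{\sqrt\epsilon},\ \frac{a^2}{\rho^2},\ \frac{a^2}\epsilon\right\}\right)
\]
iterations, where the constant depends only on $\sigma$.
\end{theorem}

For $a=0$, the dependence on the tolerances is better than in both bounds of~\cite{CM}. Those are $\OO(\max\{d_0^2/\rho^2,d_0^2/\epsilon\})$ for the iterates and $\OO(\max\{d_0/\rho,d_0^2/\epsilon\})$ for their averages.

We turn to the converse. Fix $F\in\Gamma_0(\HH)$ and $\sigma$. Let $W_F(k,d)$ be the supremum of $\min_{1\leq j\leq k}\norm{v_j}$ over all runs of Algorithm~\ref{spin} with $d_0\leq d$, applied to any closed subspace $V$ and any function
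\[
 F(x^*+\cdot)-\inner{u^*}{\cdot},\qquad x^*,u^*\in\HH,
\]
for which~\eqref{eq:prob} is solvable. Thus $W_F$ is the worst case for the given $F$ over affine constraints and linear terms. For two points $(x,u),(x',u')\in\gra\partial F$ write
\begin{equation}
\label{eq:pair}
 \mu:=\min\{\norm{x-x'},\norm{u-u'},d\},\qquad\gamma:=\inner{x-x'}{u-u'},
\end{equation}
and define
\[
 \Lambda_F(k,d):=\sup\ \min\left\{\sqrt k\,\mu,\ \frac{\mu^2}{\sqrt\gamma}\right\}\ \leq\ \sqrt k\,d.
\]
The supremum is over all pairs with $\mu>0$, with $\mu^2/0:=+\infty$ and $\sup\emptyset:=0$. The next two theorems are proved in Subsection~\ref{sub:low}.

\begin{theorem}
\label{th:two}
For each $\sigma\in\,]0,1[$ there are constants $c,C>0$, depending only on $\sigma$, such that for every $F\in\Gamma_0(\HH)$, $d>0$ and $k\geq1$,
\[
 c\,\big(d+\Lambda_F(k,d)\big)\ \leq\ d+\max_{1\leq j\leq k}\,j\,W_F(j,d)\ \leq\ C\,\big(d+\Lambda_F(k,d)\big).
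\]
\end{theorem}

\begin{theorem}[Characterization of the rates]
\label{th:char}
Let $\sigma\in\,]0,1[$, $F\in\Gamma_0(\HH)$, $d>0$ and $p\geq4$. The following are equivalent:
\begin{itemize}
\item[\emph{(a)}] $W_F(k,d)=\OO\big(k^{-p/(2p-4)}\big)$ as $k\to\infty$;
\item[\emph{(b)}] there is $K>0$ such that
\begin{equation}
\label{eq:P}
 \min\{\norm{x-x'},\norm{u-u'},d\}^p\leq K\inner{x-x'}{u-u'}
 \qquad\forall(x,u),(x',u')\in\gra\partial F.
\end{equation}
\end{itemize}
In particular, $W_F(k,d)=\OO(1/k)$ if and only if $F$ satisfies $Q(0,b,d)$ for some $b$.
\end{theorem}

Condition~\eqref{eq:P} with $p\leq4$ implies $Q(0,b,d)$ with $b^2=Kd^{4-p}$. Here are some examples.

\begin{proposition}
\label{pr:ex}
Let $F\in\Gamma_0(\HH)$ and $d>0$.
\begin{itemize}
\item[\emph{(a)}] If $F$ is $M$-Lipschitz on $\HH$, it satisfies $Q(2M,0,d)$. If its domain has diameter $D<\infty$, it satisfies $Q(D,0,d)$.
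\item[\emph{(b)}] If $F$ is $\alpha$-strongly convex, \eqref{eq:P} holds with $p=2$ and $K=1/\alpha$.
\item[\emph{(c)}] If $\nabla F$ is H\"older continuous on $\HH$ with exponent $\nu\in\,]0,1]$ and constant $M>0$, then \eqref{eq:P} holds with $p=1+1/\nu$ and $K=\frac{1+\nu}{2\nu}M^{1/\nu}$.
\item[\emph{(d)}] If $F$ is the indicator of a closed ball of radius $r>0$, or $F=r\norm{\cdot-x_0}$, then \eqref{eq:P} holds with $p=3$ and $K=2r$.
\end{itemize}
\end{proposition}
\begin{proof}
Items (a) and (b) are immediate. For (c), the function $\phi=F-\inner u\cdot$ is minimized at $x$. The H\"older descent inequality at $x'$ gives
\[
 \phi(x)\leq\phi(x')+\min_{t\geq0}\Big(\frac{Mt^{1+\nu}}{1+\nu}-t\norm{u-u'}\Big)
 =\phi(x')-\frac\nu{1+\nu}M^{-1/\nu}\norm{u-u'}^{1+1/\nu}.
\]
Now add the same inequality with the two points exchanged. For (d), center the ball at the origin. If $u\neq0$, then $\norm x=r$ and $u=\norm ux/r$, so $\inner u{x-x'}\geq\norm u\norm{x-x'}^2/(2r)$. Adding the same bound for $u'$ yields $2r\inner{x-x'}{u-u'}\geq\norm{u-u'}\norm{x-x'}^2$. The statement for the norm follows by conjugation and translation.
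\end{proof}

A H\"older gradient therefore gives the rate $\OO(1/k)$ if $\nu\geq1/3$, and $\OO(k^{-(1+\nu)/(2-2\nu)})$ if $\nu<1/3$. By contrast, the $\ell_1$-norm on $\R^n$, $n\geq2$, has pairs with $\gamma=0<\mu$. Proposition~\ref{pr:low} below shows that its worst case has exact order $k^{-1/2}$ when $\sigma>0$.

\begin{remark}
\label{rm:exact}
Our converse for individual functions requires $\sigma>0$. Over the H\"older classes with $\nu<1/3$, the exponents above are also sharp for $\sigma=0$. Given $k$ and $a>0$, let $F(x_1,x_2)=\psi(x_2)$ on $\R^2$, where $\psi'(t)=\max\{-a,\min\{a,4kt\}\}$. Let $V$ be the line at angle $\omega$ to the first axis, with $\sin\omega=1/(2\sqrt k)$ and $\cos\omega>0$. Then $0\in T^{-1}(0)$. For $\norm\zeta\leq a$ we have $X\zeta=(\zeta_1,\zeta_2/(1+4k))$, and hence
\[
 \norm{R\zeta}\geq\Big(\sin\omega-\frac1{4k}\Big)\norm\zeta,\qquad
 \norm{\zeta-R\zeta}\geq\Big(\cos\omega-\frac1{4k}\Big)\norm\zeta\geq\Big(1-\frac1{2k}\Big)\norm\zeta.
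\]
The exact method with $\norm{z_0}=a$ thus has $a/2\leq\norm{z_j}\leq a$ and $\norm{v_j}\geq a/(8\sqrt k)$ for $1\leq j\leq k$. The gradient of $F$ is $\nu$-H\"older with constant $(2a)^{1-\nu}(4k)^\nu$. This constant stays bounded for $a=k^{-\nu/(1-\nu)}$, which proves the claim.
\end{remark}

\begin{remark}
Theorem~\ref{th:up} fails for general maximal monotone operators. Take $V=\HH=\mathbb C\cong\R^2$ and replace $\partial F$ by multiplication by $(1+\mathrm i\sqrt k)/(k+1)$. Its graph satisfies $\norm{\Delta u}^2=\inner{\Delta x}{\Delta u}$, so~\eqref{eq:Q} holds with $a=0$ and $b=d$. Yet the exact method has $\norm{v_j}\geq e^{-3/2}d_0/\sqrt{k+1}$ for all $j\leq k$.
\end{remark}

\subsection{Proof of Theorem \ref{th:up}}
\label{sub:up}

Put
\[
 \mu(\zeta,\zeta'):=\min\{\norm{X\zeta-X\zeta'},\norm{U\zeta-U\zeta'}\}.
\]
This function is $1$-Lipschitz in each argument and at most $\norm{\zeta-\zeta'}$.

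It is enough to work under~\eqref{eq:J}. Indeed, if $F$ satisfies $Q(a,b,d)$, then~\eqref{eq:J} follows from~\eqref{eq:g}. If $G$ satisfies it, we use
\[
 \min\{\mu(\zeta,\zeta'),d\}\leq\min\{\norm{\Delta x-\Delta v},\norm{\Delta v-\Delta u},d\}+\min\{\norm{\Delta v},d\}.
\]
By~\eqref{eq:xuv} and~\eqref{eq:g}, the fourth power of the right side is at most $8a^4+8(b^2+d^2)g(\zeta,\zeta')$. So~\eqref{eq:J} holds with $(2a,3(b+d))$ in place of $(a,b)$.

The following lemma is the only step that uses more than the maximal monotonicity of $\partial F$ and $\partial G$.

\begin{lemma}
\label{lm:tri}
For all $\zeta_1,\zeta_2,\zeta_3\in\HH$, with indices taken modulo $3$,
\[
 \sum_{i=1}^3\inner{R\zeta_i}{\zeta_{i+1}-\zeta_i}\leq
 \Big(\sum_{i=1}^3\norm{R\zeta_i}\Big)\Big(\sum_{i=1}^3\mu(\zeta_i,\zeta_{i+1})\Big).
\]
\end{lemma}
\begin{proof}
In this proof write $(x_i,u_i,v_i)=(X\zeta_i,U\zeta_i,R\zeta_i)$. By~\eqref{eq:xuv} and the cyclic monotonicity of $\partial F$ and $\partial G$,
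\begin{align*}
 0&\geq\sum_i\Big(\inner{u_i}{x_{i+1}-x_i}+\inner{v_i-u_i}{x_{i+1}-v_{i+1}-x_i+v_i}\Big)\\
 &=\sum_i\inner{v_i}{x_{i+1}+u_{i-1}-\zeta_i}+\frac12\sum_i\norm{v_{i+1}-v_i}^2.
\end{align*}
Hence the left side in the lemma is at most $\sum_i\inner{v_i}{u_{i+1}-u_{i-1}}$. The reversed cycle gives $\sum_i\inner{v_i}{x_{i-1}+u_{i+1}-\zeta_i}\leq0$, so it is also at most $\sum_i\inner{v_i}{x_{i+1}-x_{i-1}}$.

On two of the three edges, the minimum defining $\mu$ is attained by the same variable, $x$ or $u$. By the triangle inequality, all three increments of that variable have norm at most $\sum_i\mu(\zeta_i,\zeta_{i+1})$. The corresponding bound proves the lemma.
\end{proof}

Fix a run and a horizon $k$. For integers $n\geq1$ define
\[
 A_n:=\sum_{n<j\leq k-n}s_j^2.
\]
Our aim is to bound $A_{2n}$ by a small multiple of $A_n$ plus a controlled term. In the next three lemmas, $n$ is fixed with $8\leq n\leq k/8$, and $A:=A_n$. The symbol $\lesssim$ denotes inequality up to an absolute constant.

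Let $J$ be the set of integers in $[5n/4,k-5n/4]$. Let $\chi$ be the piecewise linear function that equals $1$ on $[7n/4,k-7n/4]$, vanishes outside $]3n/2,k-3n/2[$, and is linear on the two remaining intervals. Write $\chi_j=\chi(j)$. Then $|\chi_i-\chi_j|\leq4|i-j|/n$, and every shift of the sequence $(\chi_j)$ by at most $n/4$ is supported in $J$. All sums over $j$ below run over $J$. By~\eqref{eq:s} and Minkowski's inequality, for integers $0\leq t\leq n/4$,
\begin{equation}
\label{eq:l2}
 \sum_js_{j+t}^2\leq A,\qquad\qquad\sum_j\Big(\sum_{i=j+1}^{j+t}\norm{v_i}\Big)^2\leq4t^2A.
\end{equation}
For integers $1\leq t\leq n/4$ put
\[
 c_j(t):=\inner{v_{j+t}}{z_j-z_{j+t}},\qquad\qquad\Phi(t):=\frac1t\sum_j\chi_jc_j(t).
\]
The Cauchy--Schwarz inequality, \eqref{eq:l2} and~\eqref{eq:fejer} give
\begin{equation}
\label{eq:triv}
 \sum_j|c_j(t)|\leq4tA,\qquad\Phi(t)\leq4A,\qquad\Phi(t)\leq\frac{4d\sqrt{kA}}t.
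\end{equation}

We first bound the residuals by the values of $\Phi$ at short lags.

\begin{lemma}
\label{lm:win}
For every integer $1\leq h\leq n/4$,
\[
 A_{2n}\leq\frac{32h^2}{\tau n}A+\frac8{\tau^2h^2}\sum_{t=1}^ht\,\Phi(t).
\]
\end{lemma}
\begin{proof}
Let $\bar z_j$, $\tilde z^{\,a}_j$, $S_j$ and $E_j$ be the means over $i=j+1,\dots,j+h$ of $z_i$, $\tilde z_i$, $s_i^2$ and $\norm{z_i-\bar z_j}^2$, respectively. Put $w_j:=\bar z_{j-1}-\bar z_j=(z_j-z_{j+h})/h$, and note that $\norm{\bar z_{j-1}-\tilde z_j^{\,a}}^2\leq S_j$. Average~\eqref{eq:basic} over the window with $z=\tilde z^{\,a}_j$ and use Theorem~\ref{th:tf}:
\[
 \tau S_j\leq E_{j-1}+\norm{\bar z_{j-1}-\tilde z^{\,a}_j}^2-E_j-\norm{\bar z_j-\tilde z^{\,a}_j}^2
 \leq E_{j-1}-E_j+2\sqrt{S_j}\,\norm{w_j}.
\]
Young's inequality yields
\begin{equation}
\label{eq:Sj}
 S_j\leq\frac2\tau(E_{j-1}-E_j)+\frac4{\tau^2}\norm{w_j}^2.
\end{equation}
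We multiply by $\chi_j$ and sum. On the left, $\sum_j\chi_jS_j\geq A_{2n}$. Since $E_j\leq\max_{j<i\leq j+h}\norm{z_i-z_j}^2$, summation by parts and~\eqref{eq:l2} give
\[
 \sum_j\chi_j(E_{j-1}-E_j)=\sum_j(\chi_{j+1}-\chi_j)E_j\leq\frac{16h^2}nA.
\]
Finally, $2c_j(t)\geq\norm{z_{j+t}-z_j}^2-\norm{z_{j+t-1}-z_j}^2$, so $h^2\norm{w_j}^2\leq2\sum_{t=1}^hc_j(t)$. These three estimates and~\eqref{eq:Sj} prove the lemma.
\end{proof}

We next compare the lags $t$ and $2t$. For an integer $1\leq t\leq n/8$ put
\begin{gather*}
 \bar s_j:=s_j+s_{j+t}+s_{j+2t},\qquad\ell_j:=\sum_{i=j+1}^{j+2t}\norm{v_i},\\
 \bar\mu_j:=\mu(z_j,z_{j+t})+\mu(z_{j+t},z_{j+2t})+\mu(z_j,z_{j+2t}),\qquad
 \Omega(t):=\Big(\sum_j\chi_j\bar\mu_j^2\Big)^{1/2}.
\end{gather*}
By~\eqref{eq:l2},
\begin{equation}
\label{eq:l2b}
 \sum_j\bar s_j^2\leq9A,\qquad\qquad\sum_j\ell_j^2\leq16t^2A.
\end{equation}
Let $t_1<t_2$ belong to $\{0,t,2t\}$, and let $\delta_j:=\norm{z_{j+t_2}-z_{j+t_1}}^2\leq\ell_j^2$. Since $z_{i-1}=z_i+v_i$,
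\begin{equation}
\label{eq:tel}
 \sum_j\chi_j\inner{v_{j+t_2}-v_{j+t_1}}{z_{j+t_2}-z_{j+t_1}}
 \leq\frac12\sum_j\chi_j(\delta_{j-1}-\delta_j)
 =\frac12\sum_j(\chi_{j+1}-\chi_j)\delta_j\leq\frac{32t^2}nA.
\end{equation}

\begin{lemma}
\label{lm:dbl}
For every integer $1\leq t\leq n/8$,
\[
 \Phi(t)-\Phi(2t)\lesssim\Big(\frac tn+\frac1{\sqrt t}\Big)A+\frac{\sqrt A\,\Omega(t)}t.
\]
\end{lemma}
\begin{proof}
We pass to exact graph points by a Br\o ndsted--Rockafellar argument (cf.~\cite{BS}). By Minty's theorem, there is $(\hat z_i,\hat v_i)\in\gra T$ with $\hat z_i+t\hat v_i=\tilde z_i+tv_i$. The inclusion $v_i\in T^{\varepsilon_i}(\tilde z_i)$ gives $t\norm{\hat v_i-v_i}^2\leq\varepsilon_i$. The point $\hat\zeta_i:=\hat z_i+\hat v_i$ has $R\hat\zeta_i=\hat v_i$, and~\eqref{eq:s} gives
\[
 \norm{\hat v_i-v_i}\leq s_i/\sqrt t,\qquad\norm{\hat v_i}\leq3s_i,\qquad\norm{\hat\zeta_i-z_i}\leq5\sqrt t\,s_i.
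\]
Apply Lemma~\ref{lm:tri} to $(\hat\zeta_{j+2t},\hat\zeta_{j+t},\hat\zeta_j)$. Its right side is at most $3\bar s_j(\bar\mu_j+10\sqrt t\,\bar s_j)$. Replacing $(\hat\zeta_i,\hat v_i)$ by $(z_i,v_i)$ changes its left side by at most $\bar s_j\ell_j/\sqrt t+15\sqrt t\,\bar s_j^2$. Therefore
\begin{equation}
\label{eq:cyc}
 c_j(t)+c_{j+t}(t)-c_j(2t)\leq\inner{v_{j+2t}-v_j}{z_{j+2t}-z_j}
 +3\bar s_j\bar\mu_j+45\sqrt t\,\bar s_j^2+\frac{\bar s_j\ell_j}{\sqrt t}.
\end{equation}
By~\eqref{eq:triv},
\[
 \sum_j\chi_jc_{j+t}(t)=\sum_j\chi_{j-t}c_j(t)\geq t\Phi(t)-\frac{16t^2}nA.
\]
Multiply~\eqref{eq:cyc} by $\chi_j$, sum, and use~\eqref{eq:l2b} and~\eqref{eq:tel}. The result is
\[
 2t\big(\Phi(t)-\Phi(2t)\big)\leq\frac{48t^2}nA+9\sqrt A\,\Omega(t)+417\sqrt t\,A.\qedhere
\]
\end{proof}

Assumption~\eqref{eq:J} enters through the following bound.

\begin{lemma}
\label{lm:om}
For every integer $1\leq t\leq n/8$ and every $0<\vartheta\leq\min\{1/4,n/t^2\}$,
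\[
 \Omega(t)\lesssim a\sqrt k+\Big(\frac{b^2kA}\vartheta\Big)^{1/4}+(1+\vartheta t)\sqrt A.
\]
\end{lemma}
\begin{proof}
Put $\xi_i:=\tilde z_i+v_i$, so that $\norm{\xi_i-z_i}\leq3s_i$. Testing $v_i\in T^{\varepsilon_i}(\tilde z_i)$ against $(\zeta-R\zeta,R\zeta)$ gives
\begin{equation}
\label{eq:xi}
 \inner{v_i-R\zeta}{\xi_i-\zeta}\geq\norm{v_i-R\zeta}^2-\varepsilon_i\geq-\varepsilon_i\qquad\forall\zeta\in\HH.
\end{equation}
Fix $t_1<t_2$ in $\{0,t,2t\}$. For $j\in J$ write $l=j+t_1$, $i=j+t_2$ and
\[
 D:=\xi_i-\xi_l,\qquad\zeta:=\xi_l+\vartheta D,\qquad\zeta':=\xi_i-\vartheta D,\qquad g_j:=g(\zeta,\zeta')\geq0.
\]
By~\eqref{eq:xi}, $\inner{R\zeta-v_l}D\geq-\varepsilon_l/\vartheta$ and $\inner{v_i-R\zeta'}D\geq-\varepsilon_i/\vartheta$. Since $g_j=(1-2\vartheta)\inner{R\zeta'-R\zeta}D$, it follows that
\[
 g_j\leq\inner{v_i-v_l}D+\frac{\varepsilon_i+\varepsilon_l}\vartheta
 \leq\inner{v_i-v_l}{z_i-z_l}+\Big(6+\frac1\vartheta\Big)\bar s_j^2.
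\]
Using~\eqref{eq:l2b}, \eqref{eq:tel} and $t^2/n\leq1/\vartheta$, we obtain
\begin{equation}
\label{eq:gsum}
 \sum_j\chi_jg_j\lesssim A/\vartheta.
\end{equation}
On the other hand, $\norm{z_l-\zeta}+\norm{z_i-\zeta'}\leq6\bar s_j+2\vartheta\ell_j$, and $\mu(z_l,z_i)\leq2d$ by~\eqref{eq:fejer}. Hence~\eqref{eq:J} implies
\[
 \tfrac12\mu(z_l,z_i)\leq\min\{\mu(z_l,z_i),d\}\leq a+(b^2g_j)^{1/4}+6\bar s_j+2\vartheta\ell_j.
\]
Take the $\ell^2$-norm with weights $\chi_j$. We have $\sum_j\chi_j\leq k$ and $\sum_j\chi_j\sqrt{g_j}\leq(k\sum_j\chi_jg_j)^{1/2}$. So~\eqref{eq:l2b} and~\eqref{eq:gsum} give the stated bound for each of the three terms of $\bar\mu_j$.
\end{proof}

\noindent{\it Proof of Theorem \ref{th:up}.}
Let $\eta\in\,]0,1/8]$ be a number to be chosen, and define
\[
 B_n:=k\left(\frac{a^2}n+\frac{b^2+d^2}{n^2}\right).
\]
Suppose that $\eta^{-8}\leq n\leq k/8$. Consider an integer $t$ with
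\begin{equation}
\label{eq:range}
 \eta^2\sqrt n\leq t\leq\eta n.
\end{equation}
The number $\vartheta=\eta^5n/t^2\leq\eta$ is admissible in Lemma~\ref{lm:om}. Combining that lemma with Lemma~\ref{lm:dbl}, we find
\[
 \Phi(t)-\Phi(2t)\lesssim\Big(\frac tn+\frac1{\sqrt t}+\frac{\eta^5n}{t^2}\Big)A
 +\frac{a\sqrt{kA}}t+\frac{A^{3/4}}{\sqrt t}\Big(\frac{b^2k}{\eta^5n}\Big)^{1/4}.
\]
Add these inequalities for $t,2t,4t,\dots$ as long as the lag is at most $\eta n$. The first lag $t'$ beyond $\eta n$ is at most $n/4$, and~\eqref{eq:triv} gives $\Phi(t')\leq4d\sqrt{kA}/(\eta n)$. All the series are geometric, and $t\geq\eta^2\sqrt n\geq\eta^{-2}$. Thus, for every $t$ in the range~\eqref{eq:range},
\begin{equation}
\label{eq:Phi}
 \Phi(t)\lesssim\eta A+\eta^{-2}\sqrt{AB_n}+\eta^{-9/4}A^{3/4}B_n^{1/4}\lesssim\eta A+\eta^{-12}B_n,
\end{equation}
where the last step is Young's inequality.

Now apply Lemma~\ref{lm:win} with $h=\lfloor\eta\sqrt n\rfloor\geq\eta\sqrt n/2$. The lags $t<\eta^2\sqrt n\leq2\eta h$ contribute at most $16\eta^2h^2A$ to $\sum_tt\Phi(t)$, by~\eqref{eq:triv}. The other lags $t\leq h$ satisfy~\eqref{eq:Phi}. Hence there is an absolute constant $C_0\geq1$ such that
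\[
 A_{2n}\leq C_0\tau^{-2}\big(\eta A_n+\eta^{-12}B_n\big).
\]
Fix $\eta:=\tau^2/(8C_0)$. Since $B_n\leq4B_{2n}$, we obtain
\begin{equation}
\label{eq:rec}
 \frac{A_{2n}}{B_{2n}}\leq\frac12\,\frac{A_n}{B_n}+\frac12\,\eta^{-13}\qquad\text{for }\eta^{-8}\leq n\leq k/8.
\end{equation}
If $n\leq k$ and $n<2\eta^{-8}$, then $B_n\geq d^2/n$, so~\eqref{eq:fejer} gives $A_n/B_n\leq2\eta^{-8}/\tau\leq\eta^{-13}$. By~\eqref{eq:rec} and induction, $A_n\leq\eta^{-13}B_n$ for every power of two $n\leq k/4$.

For $k\geq4$, take the power of two with $k/8<n\leq k/4$. The sum $A_n$ has at least $k/2$ terms, so
\[
 \min_{1\leq j\leq k}s_j^2\leq\frac{2\eta^{-13}B_n}k\leq128\,\eta^{-13}\left(\frac{a^2}k+\frac{b^2+d^2}{k^2}\right).
\]
For $k<4$ the last bound follows directly from~\eqref{eq:fejer}. Now~\eqref{eq:s} gives~\eqref{eq:up}. The statement for $\sigma=0$ follows from the first remark after Algorithm~\ref{hpe}.\qed

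\medskip
The constant $C_\sigma$ obtained here is polynomial in $1/(1-\sigma)$. It is large, and we have not tried to optimize it.

\subsection{Proofs of Theorems \ref{th:two} and \ref{th:char}}
\label{sub:low}

Two graph points with a small product $\inner{x-x'}{u-u'}$ span a rectangle $[x,x']\times[u,u']$ of approximate subgradient pairs. We make the method rotate slowly near this rectangle, with a small drift that allows an exact solution to lie nearby.

\begin{proposition}
\label{pr:low}
Let $\sigma\in\,]0,1[$, $\kappa:=\sigma/100$ and $k\geq1$. If two points of $\gra\partial F$ satisfy $\mu>0$ and $\gamma\leq\kappa^2\mu^2/k$ in the notation~\eqref{eq:pair}, then
\[
 W_F(k,d)\geq\frac\mu{40\sqrt k}.
\]
\end{proposition}
\begin{proof}
\emph{Normalization.} Let $\bar x=(x+x')/2$ and $\bar u=(u+u')/2$. By Minty's theorem there is $(x^*,u^*)\in\gra\partial F$ with $2kx^*+u^*=2k\bar x+\bar u$. Replace $F$ by $F(x^*+\cdot)-\inner{u^*}\cdot-F(x^*)$ and translate the given points accordingly. Then $0\in\partial F(0)$, so the origin solves~\eqref{eq:prob} for every $V$. The functions $F$ and $F^*$ are nonnegative and vanish at $0$, and $\bar u=-2k\bar x$. By the Fenchel equality,
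\begin{equation}
\label{eq:four}
 F(x)+F(x')+F^*(u)+F^*(u')=\inner xu+\inner{x'}{u'}=\frac\gamma2-4k\norm{\bar x}^2.
\end{equation}
In particular,
\begin{equation}
\label{eq:xbar}
 2k\norm{\bar x}\leq\sqrt{k\gamma/2}\leq\kappa\mu.
\end{equation}
Let $Z:=[x,x']\times\operatorname{conv}\{0,u,u'\}$. The nonnegative function $F(\tilde x)+F^*(\tilde u)-\inner{\tilde x}{\tilde u}$ is convex in each variable. It vanishes at $(x,u)$ and $(x',u')$, and its values at $(x,u')$ and $(x',u)$ add up to $\gamma$. At $(x,0)$ and $(x',0)$ it is at most $\gamma/2$, by~\eqref{eq:four}. It is therefore at most $\gamma$ on $Z$. Since~\eqref{eq:four} also gives $0\leq F(\tilde x)+F^*(\tilde u)\leq\gamma/2$ on $Z$, we have
\begin{equation}
\label{eq:Z}
 \tilde u\in\partial_\gamma F(\tilde x),\qquad|\inner{\tilde x}{\tilde u}|\leq\gamma\qquad\forall(\tilde x,\tilde u)\in Z.
\end{equation}

\emph{The subspace.} Let $e$ and $f$ be the unit vectors in the directions $x'-x$ and $u'-u$. Then $0\leq\inner ef\leq\kappa^2$, so they span a plane $\Pi$. By~\eqref{eq:Z},
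\begin{equation}
\label{eq:eu}
 |\inner e{\tilde u}|\leq2\gamma/\mu\qquad\forall\tilde u\in\operatorname{conv}\{0,u,u'\}.
\end{equation}
Let $e'\in\Pi$ be the unit vector orthogonal to $e$ with $\inner{e'}f\geq1-\kappa^2$. Define
\[
 \theta:=\frac1{2\sqrt k},\qquad w:=\sqrt{1-\theta^2}\,e+\theta e',\qquad V:=\R w,\qquad z_0:=-k\bar x+\frac\mu5e.
\]
By~\eqref{eq:xbar}, $0.19\mu\leq\norm{z_0}\leq0.21\mu$. In particular, $d_0\leq d$.

\emph{The run.} We construct iterates such that, for $0\leq j\leq k$,
\begin{equation}
\label{eq:ind}
 z_j\in-(k+j)\bar x+\Pi,\qquad\qquad0\leq\norm{z_0}^2-\norm{z_j}^2\leq0.02\,j\mu^2/k.
\end{equation}
This holds for $j=0$. Assume it holds for $j-1$, where $1\leq j\leq k$. Then $0.1\mu\leq\norm{z_{j-1}}\leq0.21\mu$. Write $z_{j-1}=-(k+j-1)\bar x+\alpha e+\beta f$. By~\eqref{eq:xbar} and $\kappa\leq0.01$, the number $\varrho:=(\alpha^2+\beta^2)^{1/2}$ lies in $[0.08\mu,0.23\mu]$. Set
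\[
 \tilde x_j:=\bar x+\alpha e,\qquad
 u_j:=-(k+j)\bar x+\beta f=\frac{k+j}{2k}\Big(\bar u+\frac{2k\beta}{k+j}f\Big),\qquad\varepsilon_j:=\gamma.
\]
Then $\tilde x_j+u_j=z_{j-1}$. Also $(\tilde x_j,u_j)\in Z$, because $|\alpha|,|\beta|\leq\mu/4$. From~\eqref{eq:xbar} and~\eqref{eq:eu},
\[
 \big|\norm{P_{V^\perp}\tilde x_j}-\theta|\alpha|\big|\leq\norm{\bar x}\leq\kappa\theta\mu,\qquad
 |\inner w{u_j}-\theta\beta|\leq\frac{2\gamma}\mu+\theta(\kappa\mu+\kappa^2|\beta|)\leq2\kappa\theta\mu.
\]
So the norm of $v_j=P_Vu_j+P_{V^\perp}\tilde x_j$ differs from $\theta\varrho$ by at most $0.03\,\theta\mu$, and
\begin{equation}
\label{eq:vj}
 \frac\mu{40\sqrt k}\leq\norm{v_j}\leq\frac{0.13\,\mu}{\sqrt k}.
\end{equation}
Since $\tilde x_j+u_j=z_{j-1}$, the inequality in step 1 of Algorithm~\ref{spin} reduces to $2\gamma\leq\sigma^2\norm{v_j}^2$, which follows from~\eqref{eq:vj}. The inclusion in step 1 follows from~\eqref{eq:Z}. The step is thus admissible.

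We have $v_j=\tilde x_j+P_V(u_j-\tilde x_j)\in\bar x+\Pi$. Moreover $z_j=P_V\tilde x_j+P_{V^\perp}u_j$, so by~\eqref{eq:Z} and~\eqref{eq:vj},
\[
 \norm{z_{j-1}}^2-\norm{z_j}^2=\norm{v_j}^2+2\inner{\tilde x_j}{u_j}\in[0,\,0.02\,\mu^2/k].
\]
This proves~\eqref{eq:ind} for $j$. After step $k$ we continue with exact steps, and~\eqref{eq:vj} gives the proposition.
\end{proof}

\noindent{\it Proof of Theorem \ref{th:two}.}
Let $j\leq k$ and $\Lambda:=\Lambda_F(j,d)\leq\Lambda_F(k,d)$. Every pair of graph points satisfies $\mu\leq\Lambda/\sqrt j$ or $\mu^4\leq\Lambda^2\gamma$. Thus every function $F(x^*+\cdot)-\inner{u^*}\cdot$ satisfies $Q(\Lambda/\sqrt j,\Lambda,d)$. Theorem~\ref{th:up} gives $jW_F(j,d)\leq C_\sigma(2\Lambda+d)$, which is the upper bound.

For the lower bound, take a pair with $\mu>0$ and let $j:=\lfloor\min\{k,\kappa^2\mu^2/\gamma\}\rfloor$. If $j=0$, then $\mu^2/\sqrt\gamma\leq\mu/\kappa\leq d/\kappa$. If $j\geq1$, then Proposition~\ref{pr:low} gives
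\[
 jW_F(j,d)\geq\frac{\sqrt j\,\mu}{40}\geq\frac\kappa{40\sqrt2}\min\Big\{\sqrt k\,\mu,\frac{\mu^2}{\sqrt\gamma}\Big\}.
\]
It remains to take the supremum over pairs.\qed

\medskip\noindent{\it Proof of Theorem \ref{th:char}.}
Put $q:=1/(p-2)\in\,]0,1/2]$, so that $p/(2p-4)=1/2+q$. By Theorem~\ref{th:two}, (a) is equivalent to the existence of $C>0$ with
\begin{equation}
\label{eq:Lam}
 \Lambda_F(k,d)\leq Ck^{1/2-q}\qquad\forall k\geq1.
\end{equation}
Assume (b), and put $\mu_0:=(K/k)^q$. If $\mu\leq\mu_0$, then $\sqrt k\,\mu\leq\sqrt k\,\mu_0$. If $\mu>\mu_0$, then $\mu^4/\gamma\leq K\mu_0^{4-p}=k\mu_0^2$. Hence $\Lambda_F(k,d)\leq\sqrt k\,\mu_0$, which is~\eqref{eq:Lam}.

Conversely, assume~\eqref{eq:Lam} and take a pair with $\mu>0$. Letting $k\to\infty$ shows that $\gamma>0$. If $\gamma>\mu^2$, then $\mu^p\leq d^{p-2}\gamma$. Otherwise take $k=\lfloor\mu^2/\gamma\rfloor\geq\mu^2/(2\gamma)$. Then~\eqref{eq:Lam} gives $\mu\leq Ck^{-q}$, and so $\mu^p\leq2C^{p-2}\gamma$. This proves (b).\qed

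\section{Applications to Splitting Methods and Composite Optimization}
\label{sec:app}

We begin with two functions. The next theorem follows from Theorem~\ref{th:up} with $\sigma=0$ and Proposition~\ref{pr:ex}, both applied to the scaled functions.

\begin{theorem}
\label{th:dr}
Let $F,G\in\Gamma_0(\HH)$ be such that $\partial F+\partial G$ has a zero. Let $\{z_k\}$ be generated by the Douglas--Rachford method with any stepsize $\lambda>0$, and let $d_0$ be the distance from $z_0$ to its fixed points. There is an absolute constant $C$ such that, for all $k\geq1$,
\[
 \norm{z_k-z_{k-1}}\leq C\left(\frac a{\sqrt k}+\frac{b+d_0}k\right)
\]
whenever at least one of $F,G$ has the property in a row of the following table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Property & $a$ & $b^2$\\
\hline
$L$-Lipschitz gradient & $0$ & $\lambda Ld_0^2$\\
$\nu$-H\"older gradient with constant $M$, $1/3\leq\nu\leq1$ & $0$ & $2(\lambda M)^{1/\nu}d_0^{3-1/\nu}$\\
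$\alpha$-strongly convex & $0$ & $d_0^2/(\lambda\alpha)$\\
indicator of a ball of radius $r$ & $0$ & $2rd_0$\\
equal to $r\norm{\cdot-x_0}$ & $0$ & $2\lambda rd_0$\\
$M$-Lipschitz & $2\lambda M$ & $0$\\
domain of diameter $D$ & $D$ & $0$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

In the last row, the distance to the multipliers enters only at the rate $1/k$, through $d_0$.

We now consider the multi-term problem of~\cite{CM}:
\begin{equation}
\label{eq:mp}
 \min_{x\in\HH}\ \sum_{i=1}^m(f_i+\varphi_i)(x).
\end{equation}
Here $\varphi_i\in\Gamma_0(\HH)$, and each $f_i$ is convex with an $L$-Lipschitz gradient, where $L>0$. We assume that there exist $x$ and $w_i\in\nabla f_i(x)+\partial\varphi_i(x)$ with $\sum_iw_i=0$. The following is~\cite[Algorithm 5]{CM}.

\algbox{
\begin{algorithm}\label{fb}{\bf Parallel forward-backward method for (\ref{eq:mp})}\end{algorithm}
\begin{itemize}
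\item[(0)] Choose $x_0,y_{1,0},\dots,y_{m,0}\in\HH$ with $\sum_iy_{i,0}=0$, and $\sigma\in\,]0,1[$. Put $\lambda=\sigma^2/L$. For $k=1,2,\dots$ perform steps 1 and 2.
\item[(1)] For each $i$, put $\tilde x_{i,k}=\prox_{\lambda\varphi_i}\big(x_{k-1}+y_{i,k-1}-\lambda\nabla f_i(x_{k-1})\big)$.
\item[(2)] Put $x_k=\frac1m\sum_i\tilde x_{i,k}$ and, for each $i$, $y_{i,k}=y_{i,k-1}+x_k-\tilde x_{i,k}$.
\end{itemize}}

Let $d_0$ be the distance in $\HH^m$ from $(x_0+y_{i,0})_i$ to the set of all $(x+\lambda w_i)_i$ with $x,w_i$ as above. Define
\begin{gather*}
 r_k:=\Big(\sum_i\norm{\tilde x_{i,k}-x_{k-1}}^2\Big)^{1/2},\qquad
 w_{i,k}:=\frac{x_{k-1}+y_{i,k-1}-\tilde x_{i,k}}\lambda,\\
 \varepsilon_{i,k}:=f_i(\tilde x_{i,k})-f_i(x_{k-1})-\inner{\nabla f_i(x_{k-1})}{\tilde x_{i,k}-x_{k-1}}.
\end{gather*}
Then $w_{i,k}\in(\partial_{\varepsilon_{i,k}}f_i+\partial\varphi_i)(\tilde x_{i,k})$. Since $\sum_iy_{i,k-1}=0$ and $\nabla f_i$ is $L$-Lipschitz,
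\begin{equation}
\label{eq:cert}
 \Big\|\sum_iw_{i,k}\Big\|\leq\frac{\sqrt m\,r_k}\lambda,\qquad
 \max_{i,l}\norm{\tilde x_{i,k}-\tilde x_{l,k}}\leq2r_k,\qquad
 \sum_i\varepsilon_{i,k}\leq\frac L2r_k^2.
\end{equation}
The termination criterion of~\cite{CM} asks that the three left sides be at most $\rho$, $\delta$ and $\epsilon$. The pointwise analysis there corresponds to $\min_{j\leq k}r_j=\OO(d_0/\sqrt k)$. In Subsection~\ref{sub:fb} we prove the following.

\begin{theorem}
\label{th:fb}
Under the assumptions above, the following bounds hold for every $k\geq1$, with $C$ depending only on $\sigma$.
\begin{itemize}
\item[\emph{(a)}] If each $\varphi_i$ is $M_i$-Lipschitz and $M^2:=\sum_iM_i^2$, then
$r_k\leq C\big(d_0/k+\lambda M/\sqrt k\big)$.
\item[\emph{(b)}] If each $\lambda\varphi_i$ satisfies $Q(0,b,d_0)$, then $r_k\leq C(mb+\sqrt m\,d_0)/k$.
\end{itemize}
\end{theorem}

In case (a), the tolerance $\rho$ is reached in $\OO(1+\sqrt m\,Ld_0/\rho+mM^2/\rho^2)$ iterations. This improves the bound $\OO(1+mL^2d_0^2/\rho^2)$ of~\cite{CM} when $M\ll Ld_0$. Case (b) and~\eqref{eq:cert} give the next result.

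\begin{theorem}[Iteration-complexity]
\label{th:fbic}
Under the assumption of Theorem~\ref{th:fb}\emph{(b)}, all iterates of Algorithm~\ref{fb} meet the tolerances $\rho,\delta,\epsilon$ after
\[
 \OO\left(1+(mb+\sqrt m\,d_0)\max\left\{\frac{\sqrt m\,L}\rho,\ \frac1\delta,\ \sqrt{\frac L\epsilon}\right\}\right)
\]
iterations, where the constant depends only on $\sigma$.
\end{theorem}

This halves the exponents of all three tolerances in the pointwise bound of~\cite{CM}. By Proposition~\ref{pr:ex}, the terms $\varphi_i$ may be any mixture of ball constraints, weighted distances to points, strongly convex functions, and functions with a H\"older gradient of exponent at least $1/3$.

\subsection{Proof of Theorem \ref{th:fb}}
\label{sub:fb}

On $\HH^m$, let $F({\bf x}):=\lambda\sum_i(f_i+\varphi_i)(x_i)$ and $N({\bf x}):=(\lambda\nabla f_i(x_i))_i$, and let $V$ be the diagonal subspace. By~\cite[Propositions 3.3, 4.6 and 4.7]{CM}, Algorithm~\ref{fb} is a run of Algorithm~\ref{spin} for $F$ and $V$, with
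\[
 {\bf z}_k=(x_k+y_{i,k})_i,\qquad\tilde{\bf x}_k=(\tilde x_{i,k})_i,\qquad{\bf u}_k={\bf z}_{k-1}-\tilde{\bf x}_k.
\]
Its residual satisfies $\norm{{\bf v}_k}=\norm{\tilde{\bf x}_k-P_V{\bf z}_{k-1}}=r_k$. Since $\lambda L\leq1$, the Baillon--Haddad theorem~\cite{BH} gives
\begin{equation}
\label{eq:coco}
 \inner{N{\bf x}-N{\bf x}'}{{\bf x}-{\bf x}'}\geq\norm{N{\bf x}-N{\bf x}'}^2.
\end{equation}

We first check that $r_k$ is nonincreasing, as is known for three-operator splitting~\cite{DY3}. Perform one iteration from two inputs ${\bf z},{\bf z}'$, and let $\Delta$ denote differences of corresponding quantities. Put ${\bf n}:=N(P_V{\bf z})-N(P_V{\bf z}')$. We have $\norm{\Delta{\bf v}}=\norm{\Delta\tilde{\bf x}-P_V\Delta{\bf z}}$. The monotonicity of each $\partial\varphi_i$ and~\eqref{eq:coco} give
\[
 \inner{\Delta\tilde{\bf x}}{\Delta{\bf u}}\geq\inner{\Delta\tilde{\bf x}}{{\bf n}}
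 \geq\norm{{\bf n}}^2-\norm{{\bf n}}\norm{\Delta{\bf v}}\geq-\tfrac14\norm{\Delta{\bf v}}^2.
\]
Hence $\norm{\Delta{\bf z}}^2-\norm{\Delta{\bf z}-\Delta{\bf v}}^2=\norm{\Delta{\bf v}}^2+2\inner{\Delta\tilde{\bf x}}{\Delta{\bf u}}\geq0$. The iteration map is therefore nonexpansive, and $r_k=\norm{{\bf z}_k-{\bf z}_{k-1}}$ is nonincreasing.

It remains to verify~\eqref{eq:J} with $d=d_0$ and apply Theorem~\ref{th:up}. From now on $\Delta$ refers to the exact triples~\eqref{eq:xuv} at two points $\zeta,\zeta'\in\HH^m$, and $g=g(\zeta,\zeta')$. Write $u_i=\lambda\nabla f_i(x_i)+\xi_i$ with $\xi_i\in\partial(\lambda\varphi_i)(x_i)$. By~\eqref{eq:g} and~\eqref{eq:coco},
\[
 g\geq\sum_i\inner{\Delta x_i}{\Delta\xi_i}+\norm{N{\bf x}-N{\bf x}'}^2+\norm{\Delta{\bf v}}^2,
\]
where every term on the right is nonnegative.

In case (a) we get $\norm{\Delta{\bf u}}\leq2\lambda M+\sqrt g$. The left side of~\eqref{eq:J} is then at most
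\[
 \big(2\lambda M+\min\{\sqrt g,d_0\}\big)^4\leq128(\lambda M)^4+8d_0^2\,g,
\]
which proves (a).

In case (b), choose $i$ maximizing $\norm{\Delta\xi_i}$. Then $\norm{\Delta{\bf u}}\leq\sqrt m\,\norm{\Delta\xi_i}+\sqrt g$. Since $\Delta{\bf x}-\Delta{\bf v}\in V$, we also have
\[
 \norm{\Delta{\bf x}}\leq\sqrt m\,\norm{\Delta x_i-\Delta v_i}+\norm{\Delta{\bf v}}\leq\sqrt m\,\norm{\Delta x_i}+2\sqrt{mg}.
\]
The left side of~\eqref{eq:J} is therefore at most
\[
 \Big(\sqrt m\,\min\{\norm{\Delta x_i},\norm{\Delta\xi_i},d_0\}+\min\{2\sqrt{mg},d_0\}\Big)^4
 \leq\big(8m^2b^2+32md_0^2\big)\,g,
\]
which proves (b).\qed

\section{Conclusions}

For problems with a primal-dual solution and a positive relative error tolerance, the worst-case pointwise rates between $k^{-1/2}$ and $k^{-1}$ of the inexact partial inverse method are determined by a two-point inequality on the graph of $\partial F$. The same inequality gives last-iterate bounds for Douglas--Rachford splitting and for the parallel forward-backward method. We have not proved its necessity for an individual function when $\sigma=0$; there, Remark~\ref{rm:exact} gives sharpness only over classes of functions. Rates faster than $1/k$ and variable stepsizes are also outside the scope of our results.

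\end{document}
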